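\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\kpref}{\trianglerighteq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\MNWO}{\mathrm{MNWO}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Additive Representations and Closure Operators;\\
How Many Subjective States Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
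\maketitle

\begin{abstract}
Hamze Bajgiran and Echenique showed that a preference over menus from a finite
set, if it respects a closure operator with $s$ closed sets, has an additive
representation with at most $2(s-1)$ positive and negative states. We lower this
bound to the size of a largest union of two antichains of proper closed menus.
For every operator the new bound is within a factor of two of the worst case,
and we find the exact worst case for each sign separately. Over all preferences
with $n\geq 3$ alternatives, the worst-case total is exactly
$\binom{n+1}{\lfloor (n+1)/2\rfloor}$. A uniformly random strict preference needs
asymptotically half as many states. Given a ranked list of the closed menus,
computing the minimum is NP-hard, even under Kreps' axioms.
\end{abstract}

\section{Introduction}

This paper asks how many subjective states it takes to explain a ranking of
menus. In an additive explanation, each state carries a utility function over
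alternatives. A menu is evaluated by adding the best utility it offers in each
positive state, and subtracting the best utility it offers in each negative
state. Positive states stand for tastes that the agent wants to accommodate, and
negative states for temptations that she wants to avoid.

For a small example, take the alternatives $\{a,b,c\}$ and an agent who likes
some choice but not too much. She ranks every pair above every singleton, and
also above the full menu. We shall see that she needs six states, and that nobody
who faces three alternatives needs more.

With many alternatives, an agent may well ignore some of the differences between
menus. A closure operator $f$ records which ones: she is indifferent between $A$
and $f(A)$. \citet{HBE} proposed to measure the complexity of her behavior through
the family $S(f)$ of closed sets. For preferences that satisfy the axioms of
\citet{kreps}, and states that may be combined by any strictly increasing
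aggregator, they identify the least number of states with the least number of
weak orders that generate $f$. For additive representations they give the upper
bound $2(|S(f)|-1)$, and point out that their construction is not minimal.

Our main theorem replaces the number of closed sets by the size of their
antichains. Leave out the empty set and the full menu. Among the remaining closed
sets, let $w(f)$ be the largest size of an antichain, and $w_2(f)$ the largest
size of a union of two antichains. Then $w_2(f)$ states suffice, with at most
$w(f)$ of each sign. The bound for each sign is exact for every operator. The
bound on the total is always within a factor of two of the worst case, and it is
exact under a convexity condition.

The first application is to unrestricted preferences over the menus from $n\geq3$
alternatives. Put $W_n=\binom{n}{\lfloor n/2\rfloor}$. The worst case is exactly
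$W_{n+1}\sim 2W_n$ states, which is below the earlier bound $2(2^n-1)$ by a factor
asymptotic to $\sqrt{\pi n/2}$. Moreover, almost every strict preference needs
$(1+o(1))W_n$ states. This last result takes the most work. It requires us to find
the width of the family of sets on which a correlated Gaussian field is positive.

The second application is to Kreps' preferences for flexibility, where additivity
turns out to be expensive. The identity operator is generated by $n$ weak orders,
yet almost every strict ranking that extends set inclusion needs $(1+o(1))W_n$
additive states. There is a computational gap as well. From a ranked list of the
closed menus one can compute the least number of weak orders in polynomial time,
while computing the least number of additive states is NP-hard.

\section{Literature Review}

Subjective states were introduced by \citet{kreps}, who obtained an additive
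representation with positive states. \citet{DLR} work with menus of lotteries and
allow negative states. In that setting, \citet{kopylov09} expresses the number of
states of each sign in terms of the preference. Without lotteries, a utility can
be replaced by any increasing transformation of it, and this can change the number
of states. Our lower bounds have to hold for all such transformations.

For a finite set of alternatives, \citet{gorno} shows that signed additive
representations exist without Kreps' axioms. \citet{CMY} develop the link between
those axioms and closure operators. The closest paper is \citet{HBE}, whose
Theorem~9 and Corollary~10 we improve. We know of no better earlier bound for the
additive model. Width formulas for \emph{non-additive} aggregation are given by
\citet{HBE} and announced by \citet{kopylov18}.

Several of our tools are borrowed. M\"obius inversion on the closed sets, and
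Dilworth's theorem as a way of counting weak orders, are both used by \citet{HBE};
see also \citet{nehring} for M\"obius inversion in menu choice. The fact that a
single maximum has its M\"obius coefficients on a chain is familiar from the
consonant belief functions of \citet{shafer}. Proposition~\ref{prop:utility} below
combines these ingredients. We count rankings through hyperplane arrangements in
the manner of \citet{cover}, and bound antichains with the random chain of
\citet{lubell}. \citet{osthus} and \citet{KK} study the width of a random family
whose sets are chosen independently. In our random family the choices are
dependent, and we give a direct argument.

\section{Model and preliminaries}

\subsection{Preliminary definitions and notational conventions}

The set $X$ of alternatives has $n\geq 2$ elements. A \df{menu} is a nonempty
subset of $X$, and it is \df{proper} if it differs from $X$. There are $N=2^n-1$
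menus. A \df{preference} $\kpref$ is a complete and transitive relation on menus.
It is \df{strict} if no two distinct menus are indifferent. A \df{utility} is a real
function $V$ on menus. It \df{represents} $\kpref$ if $A\kpref B$ is equivalent to
$V(A)\geq V(B)$.

Families of sets are ordered by inclusion. The \df{width} $w(\cQ)$ of a family
$\cQ$ is the largest size of an antichain in it, and $w_2(\cQ)$ is the largest size
of a union of two antichains in it. Both are zero for the empty family. The
classical theorems that we use are stated in the Appendix.

\subsection{Closure operators}

A \df{closure operator} is a map $f:2^X\to2^X$ that is monotone under inclusion and
satisfies $f(\emptyset)=\emptyset$ and $A\subseteq f(A)=f(f(A))$. Its fixed points
are the \df{closed sets}, and they form the family $S(f)$. The families that arise
in this way are those that contain $\emptyset$ and $X$ and are closed under
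intersection. Write
\[
L(f)=S(f)\setminus\{\emptyset,X\},\qquad w(f)=w(L(f)),\qquad w_2(f)=w_2(L(f)).
\]
The operator is \df{nontrivial} if $L(f)$ is nonempty. A preference \df{respects}
$f$ if each menu $A$ is indifferent to $f(A)$. A utility respects $f$ if
$V(A)=V(f(A))$ for each menu $A$.

Let $B(f)$ consist of the members of $L(f)$ that are not intersections of strictly
larger closed sets. For nontrivial $f$, \citet[Proposition~6]{HBE} show that the
minimum number of weak orders generating $f$ is
\[
\MNWO(f)=w(B(f)).
\]
The reader may take this formula as the definition of $\MNWO(f)$.

\subsection{Additive representations}

\begin{definition}
An \df{additive representation} of $\kpref$ with $p$ positive and $q$ negative
states consists of functions $u_1,\dots,u_p,v_1,\dots,v_q:X\to\R$ such that
\begin{equation}\label{eq:add}
A\longmapsto\sum_{i=1}^p\max_{a\in A}u_i(a)-\sum_{j=1}^q\max_{a\in A}v_j(a)
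\end{equation}
represents $\kpref$.\footnote{We exclude the empty menu because \eqref{eq:add}
assigns it no value.} The \df{additive complexity} $\kappa(\kpref)$ is the least
possible $p+q$. We write $\kappa^+(\kpref)$ for the least possible $p$ when $q=0$
is required.
\end{definition}

Each utility $V$ has unique \df{M\"obius coefficients} $m_V(B)$, indexed by the
proper menus, such that
\begin{equation}\label{eq:mob}
V(A)=V(X)-\sum_{A\subseteq B\subsetneq X}m_V(B)\qquad\text{for every menu }A.
\end{equation}
Indeed, this system is triangular. Solving it recursively, or by
inclusion--exclusion, gives
\begin{align}
m_V(B)&=V(X)-V(B)-\sum_{B\subsetneq C\subsetneq X}m_V(C)\label{eq:rec}\\
&=-\sum_{B\subseteq C\subseteq X}(-1)^{|C\setminus B|}V(C).\label{eq:inv}
\end{align}
Let $\Pos(V)=\{B:m_V(B)>0\}$ and $\Neg(V)=\{B:m_V(B)<0\}$.

\section{A general representation of menu utilities}

Our point of departure is the following result.

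\begin{theorem}[\citealp{HBE}]\label{thm:HBE}
If $\kpref$ respects the closure operator $f$, then
$\kappa(\kpref)\leq 2(|S(f)|-1)$.
\end{theorem}

Its proof assigns two states to each closed menu. But one state can serve a whole
chain of menus whose coefficients have the same sign. For a fixed utility, no
other saving is possible.

\begin{proposition}\label{prop:utility}
Let $V$ be a utility.
\begin{enumerate}
\item Up to an additive constant, $V$ has the form \eqref{eq:add} with $p$ positive
and $q$ negative states if and only if $p\geq w(\Pos(V))$ and $q\geq w(\Neg(V))$.
\item $V$ respects a closure operator $f$ if and only if $m_V$ vanishes outside
$L(f)$.
\end{enumerate}
\end{proposition}

It follows that
\begin{equation}\label{eq:kappa}
\kappa(\kpref)=\min\{\,w(\Pos(V))+w(\Neg(V)):V\text{ represents }\kpref\,\}.
\end{equation}
The rest of the paper is about this minimum.

\section{Complexity of preferences}

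Call $\cQ\subseteq L(f)$ \df{convex} if every closed set that lies between two
members of $\cQ$ belongs to $\cQ$.

\begin{theorem}\label{thm:main}
Let $f$ be a closure operator on $X$.
\begin{enumerate}
\item Every preference that respects $f$ has an additive representation with at
most $w(f)$ positive states, at most $w(f)$ negative states, and at most $w_2(f)$
states in total.
\item Some preference that respects $f$ needs $w(f)$ positive states, however many
negative states are allowed. Its reverse needs $w(f)$ negative states.
\item If $\cQ\subseteq L(f)$ is a convex union of two antichains, then some
preference that respects $f$ has $\kappa(\kpref)\geq|\cQ|$. Hence the bound
$w_2(f)$ is attained whenever some largest union of two antichains is convex.
\end{enumerate}
\end{theorem}

Since $w_2(f)\leq|S(f)|-2$, the new bound is less than half of that in
Theorem~\ref{thm:HBE} for every operator. Since $w_2(f)\leq2w(f)$, no bound that
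depends only on $f$ can improve on it by more than a factor of two. The gain over
Theorem~\ref{thm:HBE} is often much larger than two.

\begin{example}
Let $X=\{1,\dots,n\}$ with $n\geq3$, and let $f(A)$ be the smallest interval that
contains $A$. This is the convex hull on a discrete line. Theorem~\ref{thm:HBE}
gives $n(n+1)$ states. Grouping intervals by their left endpoint splits $L(f)$
into $n$ chains, one of which has a single member, so $w_2(f)\leq 2n-1$. The
singletons and the adjacent pairs form a convex union of two antichains of this
size. The worst case is therefore exactly $2n-1$.
\end{example}

\section{Application 1: Unrestricted preferences}

Now let $f$ be the identity, so that nothing is assumed about the preference.
Recall that $W_n=\binom{n}{\lfloor n/2\rfloor}\sim 2^n\sqrt{2/(\pi n)}$.

\begin{theorem}\label{thm:worst}
For $n\geq3$, the largest additive complexity of a preference is $W_{n+1}$. It is
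attained by every preference that ranks all menus of even size strictly above all
menus of odd size.
\end{theorem}

The extremal preferences just described are rather special. A typical preference
needs about half as many states.

\begin{theorem}\label{thm:typical}
Let $\kpref$ be drawn uniformly from the $N!$ strict preferences. Then
$\kappa(\kpref)/W_n\to1$ in probability as $n\to\infty$.
\end{theorem}

The factor of two comes from the signs of the coefficients. In the worst case, one
central level of menus is entirely positive and the next is entirely negative. For
a typical preference, almost all coefficients in the middle level are nonzero
under every representing utility. There is, however, one representing utility
whose signs are so well mixed that each sign class has width about $W_n/2$.

\section{Application 2: Preference for flexibility}

Call $\kpref$ a \df{Kreps preference for $f$} if it respects $f$ and ranks $A$
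strictly above $B$ whenever $B\subsetneq A$ are closed menus. As $f$ varies, these
are the preferences that satisfy Kreps' two axioms, desire for flexibility and
ordinal submodularity (see \citealp{kreps}, and \citealp[Section~7]{HBE}). With an
arbitrary strictly increasing aggregator, such a preference needs $\MNWO(f)$
states \citep[Theorem~8]{HBE}. With an additive aggregator, $\MNWO(f)$ is only the
best case.

\begin{theorem}\label{thm:kreps}
\leavevmode
\begin{enumerate}
\item If $f$ is nontrivial, then every Kreps preference for $f$ satisfies
\[
\MNWO(f)\leq\kappa(\kpref)\leq\kappa^+(\kpref)\leq w(f),
\]
and some Kreps preference for $f$ has $\kappa^+(\kpref)=\MNWO(f)$.
\item Over all Kreps preferences with $n$ alternatives, the largest value of
$\kappa$, and also of $\kappa^+$, is $W_n$.
\item The identity operator has $\MNWO$ equal to $n$, but some Kreps preference for
it has $\kappa(\kpref)\geq W_n-1$. If $\kpref$ is drawn uniformly from the strict
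Kreps preferences for the identity, then $\kappa(\kpref)/W_n\to1$ in probability.
\end{enumerate}
\end{theorem}

Suppose next that we are given a list of the closed menus. Widths can be computed
by bipartite matching, so $\MNWO(f)$ can be found in polynomial time. By
Proposition~\ref{prop:utility}, so can the least number of states for a given
rational utility that respects $f$. The difficulty lies in choosing the utility.

\begin{theorem}\label{thm:hard}
Given the list of closed menus of $f$, their ranking under a preference $\kpref$
that respects $f$, and an integer $k$, it is NP-complete to decide whether
$\kappa(\kpref)\leq k$. This remains true for Kreps preferences for $f$, and for
these it is also NP-complete to decide whether $\kappa^+(\kpref)\leq k$.
\end{theorem}

\section{Discussion}

If one must reproduce a given \emph{utility} up to a constant, then $w_2(f)$ is the
exact worst case for every operator. To see this, take two disjoint antichains of
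total size $w_2(f)$, give them the coefficients $1$ and $-1$ in \eqref{eq:mob}, and
apply Proposition~\ref{prop:utility}. One might therefore hope to drop the
convexity condition from Theorem~\ref{thm:main}. The next example shows that this
is impossible.

\begin{example}
Let $X=\{0,1,2,3,4\}$. Let $L(f)$ consist of the five singletons, the four pairs
$\{0,i\}$, and the six triples $\{0,i,j\}$.

The singletons and triples form the unique largest union of two antichains, so
$w_2(f)=11$. Indeed, if a union of two antichains contains a pair, then it omits
both singletons below that pair or all three triples above it. Any $a>0$ pairs of
the first kind exclude $a+1$ singletons, and any $b>0$ pairs of the second kind
exclude at least $3b/2$ triples.

Suppose that $\kpref$ respects $f$ and $\kappa(\kpref)=11$. For every representing
$V$, the families $\Pos(V)$ and $\Neg(V)$ must then split these eleven sets into
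two antichains. Their comparability graph is connected. So the triples have one
sign and the singletons have the other.

Normalize $V(X)=0$, so that $m_V(T)=-V(T)$ for each triple $T$. After reversing
the preference if necessary, every triple is strictly better than $X$ and has a
negative coefficient. By \eqref{eq:rec},
\[
m_V(\{0\})=-V(\{0\})+\sum_{i=1}^4V(\{0,i\})-\sum_{1\leq i<j\leq4}V(\{0,i,j\}).
\]
Let $D$ be the indicator of the menus that are strictly better than $X$. For
$\varepsilon>0$, the utility $D+\varepsilon V$ also represents $\kpref$. Its
coefficient at $\{0\}$ is at most $4-6+O(\varepsilon)$, which is negative for small
$\varepsilon$. Thus $\{0\}$ has the same sign as the triples, a contradiction.
\end{example}

For a general operator, then, we have placed the worst-case total between $w(f)$
and $w_2(f)$, but we do not have an exact formula for it.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:utility}}

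Let $u:X\to\R$ take the values $t_1<\dots<t_r$, and put $C_j=\{x:u(x)\leq t_j\}$.
Then
\[
\max_{a\in A}u(a)=t_r-\sum_{j<r}(t_{j+1}-t_j)\one\{A\subseteq C_j\}.
\]
So the coefficients of a single maximum are nonnegative and vanish outside a
chain. Coefficients are linear in $V$ and are unaffected by constants. If $V$ has
the form \eqref{eq:add} up to a constant, then $\Pos(V)$ is therefore covered by
the $p$ chains of the positive states, and $\Neg(V)$ by the $q$ chains of the
negative states. This proves necessity in part~1.

Conversely, let $\mathcal C$ be a chain of proper menus with weights $c(C)>0$, and
set $u(x)=\sum_{C\in\mathcal C}c(C)\one\{x\notin C\}$. If some member of
$\mathcal C$ fails to contain the menu $A$, pick $a\in A$ outside the largest such
member. Then $a$ lies outside all such members. Hence, in all cases,
\[
\max_{a\in A}u(a)=\sum_{C\in\mathcal C}c(C)-\sum_{C\in\mathcal C,\,C\supseteq A}c(C).
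\]
By Dilworth's theorem, we can partition $\Pos(V)$ into $w(\Pos(V))$ chains and
$\Neg(V)$ into $w(\Neg(V))$ chains. Apply the construction to each chain, with
$c=|m_V|$. By \eqref{eq:mob}, the resulting signed sum differs from $V$ by a
constant. Any further states can be given the zero function.

For part~2, note that a closed set contains $A$ if and only if it contains $f(A)$.
So if $m_V$ vanishes outside $L(f)$, then $V$ respects $f$ by \eqref{eq:mob}. Now
suppose that $V$ respects $f$. Solve the triangular system
\[
V(A)=V(X)-\sum_{B\in L(f),\,B\supseteq A}m(B),\qquad A\in L(f).
\]
The equation also holds at $A=X$. Neither side changes when a menu is replaced by
its closure, so it holds for every menu. By uniqueness, $m_V$ is $m$ extended by
zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $V$ represent a preference that respects $f$. By
Proposition~\ref{prop:utility}, $\Pos(V)$ and $\Neg(V)$ are disjoint subfamilies of
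$L(f)$. Each has width at most $w(f)$, and their widths add up to at most
$w_2(f)$. The same proposition now gives part~1.

Let $\cQ$ be a convex union of two antichains. Let $\cQ_1$ be its maximal members,
and put $\cQ_2=\cQ\setminus\cQ_1$. Both are antichains, because $\cQ$ has no chain
of three sets. Define a preference with at most three indifference classes. The
menus whose closure is in $\cQ_2$ are best, those whose closure is in $\cQ_1$ are
worst, and all others lie in between. This preference respects $f$.

Let $V$ be any utility that represents it, normalized so that $V(X)=0$. There are
$a,b>0$ such that $V=-a$ on $\cQ_1$, $V=b$ on $\cQ_2$, and $V=0$ on the other
closed menus. We compute $m_V$ from \eqref{eq:rec}, in which only closed sets
contribute.

First, $m_V(C)=0$ for every $C\in L(f)$ that is contained in no member of $\cQ$, by
downward induction. Hence $m_V(B)=a>0$ for $B\in\cQ_1$. Next let $B\in\cQ_2$. If a
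closed set $C\supsetneq B$ is contained in a member of $\cQ$, then $C\in\cQ$ by
convexity, and so $C\in\cQ_1$. Therefore
\[
m_V(B)=-b-a\,|\{C\in\cQ_1:C\supseteq B\}|<0.
\]
By Proposition~\ref{prop:utility}, every additive representation has at least
$|\cQ_1|$ positive and $|\cQ_2|$ negative states. This proves part~3.

Part~2 is the case in which $\cQ$ is a largest antichain, since antichains are
convex. Reversing a preference exchanges positive and negative states. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

Put $k=\lfloor n/2\rfloor$. By Erd\H{o}s' theorem, a union of two antichains in
$2^X$ has at most $\binom nk+\binom n{k+1}=W_{n+1}$ members. The upper bound follows
from Theorem~\ref{thm:main}.

Suppose that $V$ is strictly larger on every menu of even size than on every menu
of odd size. A proper menu $B$ has equally many supersets of each parity. By
\eqref{eq:inv}, $m_V(B)$ is then positive for odd $|B|$ and negative for even
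$|B|$. As $n\geq3$, the sets of sizes $k$ and $k+1$ are proper menus. They form two
antichains of opposite signs, so \eqref{eq:kappa} gives the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:typical}}

The lower bound comes from counting.

\begin{lemma}\label{lem:count}
For large $n$, at most $N!\,n^{-2N}$ strict preferences have
$\kappa(\kpref)<W_n-n^{-2/3}N$.
\end{lemma}

\begin{proof}
Put $\varepsilon=n^{-2/3}$ and $d=\lfloor(1-\varepsilon)N\rfloor$, so that
$N/2\leq d\leq N-1$ for large $n$. Take such a preference, and a utility $V$ with
$V(X)=0$ that attains the minimum in \eqref{eq:kappa}. The middle level is an
antichain, so at most $\kappa(\kpref)$ of its members have nonzero coefficients.
More than $\varepsilon N$ coefficients thus vanish, and $m_V$ is supported in some
family of $d$ proper menus.

There are at most $2^N$ such families. For each of them, the utilities in question
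form a space of dimension $d$. Distinct strict preferences arising from this space
occupy distinct regions of an arrangement of at most $\binom N2$ hyperplanes
$V(A)=V(B)$. There are at most $(eN^2/(2d))^d\leq(eN)^d$ regions. Since
$N!\geq(N/e)^N$, the fraction of strict preferences counted is at most
\[
2^N(eN)^d(e/N)^N\leq(2e^2N^{-\varepsilon})^N.
\]
Finally, $N^\varepsilon\geq2^{(n-1)n^{-2/3}}\geq2e^2n^2$ for large $n$.
\end{proof}

As $n^{-2/3}N=o(W_n)$, it remains to prove the upper bound. Let the values $V(A)$ be
independent standard normal variables. The preference that they represent is
almost surely strict, and it is uniformly distributed. For a proper menu $B$, put
$z(B)=2^{-(n-|B|)/2}m_V(B)$. Two menus $B$ and $B'$ have $2^{n-|B\cup B'|}$ common
supersets. By \eqref{eq:inv}, $z$ is therefore a centered Gaussian field with
\begin{equation}\label{eq:cov}
\E[z(B)z(B')]=\rho^{|B\triangle B'|},\qquad\rho=-1/\sqrt2.
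\end{equation}
The fields $z$ and $-z$ have the same law. In view of \eqref{eq:kappa}, the next
lemma completes the proof of the theorem.

\begin{lemma}
For each $\varepsilon>0$, the probability that
$w(\{B:z(B)>0\})>(\frac12+\varepsilon)W_n$ tends to zero.
\end{lemma}

\begin{proof}
We build a flow between consecutive levels that uses only positive sets, and that
carries about one unit through most of them. We then show that the errors in the
conservation of this flow do not accumulate over the levels. Throughout, $n$ is
large and
\[
k_0=\lceil n/4\rceil,\qquad k_1=\lfloor3n/4\rfloor,\qquad
t=\lceil(\log n)^2\rceil,\qquad M=(\log n)^{1/4}.
\]

\medskip\noindent\emph{Step 1: the flow.}
Let $\varphi$ be the standard normal density, and $\varphi_\rho$ the density of a
standard normal pair with correlation $\rho$. Let $I$ be the indicator of $(0,M]$,
and $p_M=\int I\varphi$. Thus $p_M\leq1/2$ and $p_M\to1/2$. Define the symmetric
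function
\[
\omega(a,b)=I(a)I(b)\frac{\varphi(a)\varphi(b)}{p_M\,\varphi_\rho(a,b)}
=\frac{I(a)I(b)}{\sqrt2\,p_M}\exp\Big(\frac{a^2+b^2}{2}+\sqrt2\,ab\Big).
\]
Then $0\leq\omega\leq H$, where $H=e^{3M^2}/p_M=n^{o(1)}$ and $H\geq 1$. If
$(\xi,\xi')$ has density $\varphi_\rho$, integration against the conditional density
$\varphi_\rho(a,b)/\varphi(a)$ gives
\begin{equation}\label{eq:marg}
\E[\omega(\xi,\xi')\mid\xi]=I(\xi).
\end{equation}
For $2\leq|B|\leq n-2$, define the inflow and the outflow at $B$ by
\begin{align*}
\alpha(B)&=\frac1{|B|}\sum_{x\in B}\omega\big(z(B\setminus\{x\}),z(B)\big),\\
\beta(B)&=\frac1{n-|B|}\sum_{x\notin B}\omega\big(z(B),z(B\cup\{x\})\big),
\end{align*}
and two errors by $\gamma(B)=\alpha(B)-\beta(B)$ and
$r(B)=|\alpha(B)-\one\{z(B)>0\}|$.

Let $\zeta_B\in\R^{n+1}$ have the coordinates $z(B)$ and
$\sqrt2\,\big(z(B\triangle\{x\})-\rho z(B)\big)$ for $x\in X$. By \eqref{eq:cov},
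$\zeta_B$ has identity covariance matrix. Hence the $n$ variables
$z(B\triangle\{x\})$ are independent given $z(B)$. Suppose that
$k_0\leq|B|\leq k_1$. Given $z(B)$, each of $\alpha(B)$ and $\beta(B)$ is an average
of at least $n/4$ independent variables in $[0,H]$, whose mean is $I(z(B))$ by
\eqref{eq:marg}. Each is thus at expected distance at most $2H/\sqrt n$ from
$I(z(B))$.

Let $\Psi=\{\alpha,\gamma,|\gamma|,r\}$. For $\psi\in\Psi$, the variable $\psi(B)$
is a function of $\zeta_B$, bounded in absolute value by $H$. Its mean
$\mu_k(\psi)$ depends only on $k=|B|$. Since $z(B)>M$ with probability at most
$e^{-M^2/2}$, we obtain, for $k_0\leq k\leq k_1$,
\begin{equation}\label{eq:means}
\mu_k(\alpha)=p_M,\qquad\mu_k(\gamma)=0,\qquad
\mu_k(|\gamma|)+\mu_k(r)\leq\eta:=\frac{6H}{\sqrt n}+e^{-M^2/2}.
\end{equation}
Our choice of parameters ensures that $t\eta\to0$.

\medskip\noindent\emph{Step 2: local averages.}
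Fix $k_0\leq k\leq k_1$ and a pair $J=(S,T)$ with $S\subseteq T$, $|S|=k-t$ and
$|T|=k+t$. The \emph{middle} of $J$ is the family of the $\binom{2t}t$ sets of size
$k$ between $S$ and $T$. Let $\overline\psi(J)$ be the average of $\psi$ over it.

Take $B,B'$ in the middle of $J$ with $|B\setminus B'|=j$. By \eqref{eq:cov}, each
covariance between a coordinate of $\zeta_B$ and a coordinate of $\zeta_{B'}$ has
absolute value at most $2(1+|\rho|)^2|\rho|^{2j-2}\leq12\cdot2^{-j}$. The matrix of
these covariances has operator norm at most $12(n+1)2^{-j}$. The Gaussian maximal
correlation inequality gives
\[
|\Cov(\psi(B),\psi(B'))|\leq12(n+1)H^2\,2^{-j}.
\]
For each $B$ there are $\binom tj^2$ such sets $B'$, and
\[
\binom{2t}t^{-1}\sum_{j=0}^t\binom tj^22^{-j}
\leq\frac{2t+1}{4^t}\big(1+2^{-1/2}\big)^{2t}\leq(2t+1)(3/4)^t.
\]
Consequently
\begin{equation}\label{eq:var}
\Var\,\overline\psi(J)\leq12(n+1)H^2(2t+1)(3/4)^t\leq n^{-4}.
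\end{equation}

Now draw a maximal chain $\emptyset=C_0\subset C_1\subset\dots\subset C_n=X$
uniformly and independently of $z$. Write $\langle\cdot\rangle$ for expectation
over the chain, with $z$ held fixed. Put $J_k=(C_{k-t},C_{k+t})$. Given $J_k$, the
set $C_k$ is uniform on the middle of $J_k$. Define
\[
\Delta=\sum_{k=k_0}^{k_1}\sum_{\psi\in\Psi}
\big\langle|\overline\psi(J_k)-\mu_k(\psi)|\big\rangle.
\]
This quantity depends on $z$ alone. By \eqref{eq:var}, $\E\Delta\leq4/n$, so
$\Delta\to0$ in probability.

\medskip\noindent\emph{Step 3: a bound for all antichains at once.}
Fix $z$. Let $\cA$ be any antichain of sets $B$ with $z(B)>0$ and
$k_0\leq|B|\leq k_1$. Let $G$ be the indicator of the sets that contain a member of
$\cA$. Then $G$ is increasing, it vanishes on sets of size below $k_0$, and it
vanishes on proper subsets of members of $\cA$. Since $\alpha+r\geq1$ on $\cA$,
\begin{equation}\label{eq:lym}
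\frac{|\cA|}{W_n}\leq\sum_{k=k_0}^{k_1}\langle\one_\cA(C_k)\rangle
\leq\sum_{k=k_0}^{k_1}\langle(\alpha\one_\cA)(C_k)\rangle
+\sum_{k=k_0}^{k_1}\langle(r\one_\cA)(C_k)\rangle.
\end{equation}
Write $\omega_k=\omega(z(C_{k-1}),z(C_k))$. Its conditional mean over the chain is
$\alpha(C_k)$ given $C_k$, and $\beta(C_{k-1})$ given $C_{k-1}$. Also
$\one_\cA(C_k)\leq G(C_k)-G(C_{k-1})$. Therefore
\[
\langle(\alpha\one_\cA)(C_k)\rangle=\langle\omega_k\one_\cA(C_k)\rangle
\leq\langle(\alpha G)(C_k)\rangle-\langle(\beta G)(C_{k-1})\rangle.
\]
Summing over $k$ and substituting in \eqref{eq:lym}, we get
\begin{equation}\label{eq:tel}
\frac{|\cA|}{W_n}\leq\langle\alpha(C_{k_1})\rangle
+\sum_{k=k_0}^{k_1}\Big(\big|\langle(\gamma G)(C_k)\rangle\big|
+\langle(r\one_\cA)(C_k)\rangle\Big).
\end{equation}

Let $\chi_k=G(C_{k+t})-G(C_{k-t})\in\{0,1\}$, a function of $J_k$. Along a chain,
$G$ jumps at most once, so $\sum_k\chi_k\leq2t$. If $\chi_k=0$, then $G$ is constant
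on the middle of $J_k$, and no member of $\cA$ lies there. Conditioning on $J_k$,
we find that the $k$th summand in \eqref{eq:tel} is at most
\[
\Big\langle|\overline\gamma(J_k)|
+\chi_k\big(\overline{|\gamma|}(J_k)+\overline r(J_k)\big)\Big\rangle.
\]
Similarly, $\langle\alpha(C_{k_1})\rangle=\langle\overline\alpha(J_{k_1})\rangle$.
Replace each local average by its mean $\mu_k(\psi)$. The total cost is at most
$\Delta$, and \eqref{eq:means} yields
\[
|\cA|/W_n\leq\tfrac12+2t\eta+\Delta.
\]
The right side does not depend on $\cA$, and it tends to $1/2$ in probability.
Finally, by Hoeffding's inequality, at most $2^{n+1}e^{-n/8}=o(W_n)$ sets have size
outside $[k_0,k_1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kreps}}

\emph{Part 1.} Let $V$ represent a Kreps preference for $f$, and let $B\in B(f)$.
The intersection $B^*$ of all closed sets that strictly contain $B$ itself
strictly contains $B$. Subtracting \eqref{eq:mob} at $B$ from \eqref{eq:mob} at
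$B^*$ gives $m_V(B)=V(B^*)-V(B)>0$. Thus $B(f)\subseteq\Pos(V)$, and
$\kappa(\kpref)\geq\MNWO(f)$.

For the upper bound we rescale the utility, following the idea of \citet{kreps}.
Let $\ell(A)$ be the number of indifference classes strictly above $A$, and put
$\theta=|S(f)|$. The utility $V(A)=1-\theta^{\ell(A)}$ represents $\kpref$, and
$V(X)=0$. We claim that $0\leq m_V(B)\leq\theta^{\ell(B)}$ on $L(f)$, and argue by
downward induction. By \eqref{eq:rec}, $m_V(B)$ equals $\theta^{\ell(B)}-1$ minus at
most $\theta-1$ terms, each of which lies in $[0,\theta^{\ell(B)-1}]$. Since
$\ell(B)\geq1$, the claim follows. So $\Neg(V)$ is empty, and
Proposition~\ref{prop:utility} gives $\kappa^+(\kpref)\leq w(f)$.

To attain the lower bound, take $V(A)=-|\{B\in B(f):A\subseteq B\}|$. By downward
induction, every closed menu is the intersection of the members of $B(f)$ that
contain it, where the empty intersection is $X$. Hence $V$ represents a Kreps
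preference for $f$. Its coefficients are $1$ on $B(f)$ and $0$ elsewhere.

\emph{Part 2.} Sperner's theorem gives $w(f)\leq W_n$, and a trivial operator needs
no states. For equality, let the closed sets be $X$ and all sets of size at most
$\lfloor n/2\rfloor$. Then $B(f)$ contains the middle level, and part~1 applies.

\emph{Part 3.} For the identity, $B(f)$ consists of the $n$ sets of size $n-1$.
Rank larger menus strictly above smaller ones. Make menus of equal size
indifferent, except that those of size $\lfloor n/2\rfloor$ are ranked without
ties. If $V$ represents this preference, then \eqref{eq:inv} shows that
$m_V(B)+V(B)$ is constant on the middle level. At most one coefficient on that
level can vanish, so $\kappa(\kpref)\geq W_n-1$.

Ranking menus by size and breaking all ties arbitrarily produces
$\prod_{k=1}^n\binom nk!\geq N!\,n^{-N}$ strict Kreps preferences. By
Lemma~\ref{lem:count}, a uniformly drawn strict Kreps preference has
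$\kappa(\kpref)\geq W_n-n^{-2/3}N$ with probability at least $1-n^{-N}$, for large
$n$. Part~2 supplies the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

For membership in NP, guess the signs of $m_V$ on $L(f)$. By \eqref{eq:mob}, whether
some utility with these signs represents $\kpref$ is a linear feasibility problem
of polynomial size. The two widths are found by bipartite matching.

For hardness we reduce from vertex cover. Take a graph with vertices
$1,\dots,\nu$, and let $\tau$ be the least size of a vertex cover.

\medskip\noindent\emph{An ordered system of equations.}
Introduce variables $p_v,x_v$ for each vertex $v$, and $s_e,c_e,y_e$ for each edge
$e=\{u,v\}$. Consider the equations
\[
x_v=p_v+p_v,\qquad s_e=p_u+p_v,\qquad c_e=s_e+s_e,\qquad y_e=x_u+x_v,
\]
and let $R$ be their number. To a vertex cover $Q$ associate the assignment
\begin{gather*}
p_v=3^v,\qquad x_v=2\cdot3^v+\tfrac13\one_Q(v),\\
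s_e=3^u+3^v,\qquad c_e=2(3^u+3^v),\qquad y_e=c_e+\tfrac13|e\cap Q|.
\end{gather*}
By uniqueness of ternary expansions, the integer parts of these values are
distinct, except that $c_e$ and $y_e$ share one. Moreover $c_e<y_e$, because $Q$ is
a cover. So all covers induce the same strict ordering of the variables, and we
can compute it from the cover that contains every vertex. In this ordering, the
left side of each equation exceeds both variables on its right side.

Call an assignment \emph{admissible} if it is positive and induces this ordering.
The assignment of $Q$ is admissible. It violates exactly $|Q|$ equations, and in
each of them the left side is the larger.

Conversely, every admissible assignment violates at least $\tau$ equations. Indeed,
for an edge $e=\{u,v\}$, the three equations of $e$ and the equations of $u$ and $v$
together imply $y_e=c_e$, so one of the five fails. We obtain a cover by selecting
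the vertex of each violated vertex equation, and one endpoint for each violated
edge equation.

\medskip\noindent\emph{The preference.}
Put $K=2R+1$. For each equation, take a separate complete bipartite graph with $K$
nodes on each side. Let $X$ be the set of all edges of these $R$ graphs. A
\emph{star} is the set of edges at one node. The closed sets are $\emptyset$, the
singletons, the stars, and $X$. Distinct stars share at most one edge, so this
family is closed under intersection.

In the graph of an equation $a=b+c$, label the singletons by $a$, the stars on one
side by $b$, and the stars on the other side by $c$. Rank $X$ strictly first. Rank
the other closed menus by their labels: a smaller variable is strictly better, and
equal labels are indifferent. This defines a Kreps preference, and the
construction takes polynomial time.

The utilities that represent it and satisfy $V(X)=0$ correspond exactly to the
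admissible assignments, with $V$ equal to minus the value of the label. By
\eqref{eq:rec}, each of the $2RK$ stars has a positive coefficient. Each of the
$K^2$ singletons belonging to the equation $a=b+c$ has coefficient $a-b-c$.

The singletons form an antichain, so \eqref{eq:kappa} gives
$\kappa(\kpref)\geq\tau K^2$. The assignment of a minimum cover has no negative
coefficients and has $\tau K^2+2RK$ positive ones. Hence
\[
\tau K^2\leq\kappa(\kpref)\leq\kappa^+(\kpref)\leq\tau K^2+2RK<(\tau+1)K^2.
\]
Thus $\tau\leq j$ if and only if $\kappa(\kpref)\leq(j+1)K^2-1$, and likewise for
$\kappa^+$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Chambers et al.(2020)]{CMY}
Chambers, C. P., A. D. Miller, and M. B. Yenmez (2020). Closure and preferences.
\emph{Journal of Mathematical Economics} 88, 161--166.

\bibitem[Cover(1965)]{cover}
Cover, T. M. (1965). Geometrical and statistical properties of systems of linear
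inequalities with applications in pattern recognition. \emph{IEEE Transactions on
Electronic Computers} 14, 326--334.

\bibitem[Dekel et al.(2001)]{DLR}
Dekel, E., B. L. Lipman, and A. Rustichini (2001). Representing preferences with a
unique subjective state space. \emph{Econometrica} 69, 891--934.

\bibitem[Dilworth(1950)]{dilworth}
Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets.
\emph{Annals of Mathematics} 51, 161--166.

\bibitem[Erd\H{o}s(1945)]{erdos}
Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bulletin of the
American Mathematical Society} 51, 898--902.

\bibitem[Gorno(2016)]{gorno}
Gorno, L. (2016). Additive representation for preferences over menus in finite
choice settings. \emph{Journal of Mathematical Economics} 65, 41--47.

\bibitem[Hamze Bajgiran and Echenique(2022)]{HBE}
Hamze Bajgiran, H. and F. Echenique (2022). A mathematical theory of classifiers;
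representations and applications. arXiv:2202.05339. Abstract in \emph{Proceedings
of EC '22}, under the title ``Closure operators: Complexity and applications to
classification and decision-making.''

\bibitem[Karp(1972)]{karp}
Karp, R. M. (1972). Reducibility among combinatorial problems. In \emph{Complexity
of Computer Computations}, 85--103. Plenum.

\bibitem[Kohayakawa and Kreuter(2002)]{KK}
Kohayakawa, Y. and B. Kreuter (2002). The width of random subsets of Boolean
lattices. \emph{Journal of Combinatorial Theory, Series A} 100, 376--386.

\bibitem[Kolmogorov and Rozanov(1960)]{KR}
Kolmogorov, A. N. and Yu. A. Rozanov (1960). On strong mixing conditions for
stationary Gaussian processes. \emph{Theory of Probability and Its Applications} 5,
204--208.

\bibitem[Kopylov(2009)]{kopylov09}
Kopylov, I. (2009). Finite additive utility representations for preferences over
menus. \emph{Journal of Economic Theory} 144, 354--374.

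\bibitem[Kopylov(2018)]{kopylov18}
Kopylov, I. (2018). Subjective states and revealed preferences. Seminar abstract,
University of California, Irvine.

\bibitem[Kreps(1979)]{kreps}
Kreps, D. M. (1979). A representation theorem for ``preference for flexibility.''
\emph{Econometrica} 47, 565--577.

\bibitem[Lubell(1966)]{lubell}
Lubell, D. (1966). A short proof of Sperner's lemma. \emph{Journal of Combinatorial
Theory} 1, 299.

\bibitem[Nehring(1999)]{nehring}
Nehring, K. (1999). Preference for flexibility in a Savage framework.
\emph{Econometrica} 67, 101--119.

\bibitem[Osthus(2000)]{osthus}
Osthus, D. (2000). Maximum antichains in random subsets of a finite set.
\emph{Journal of Combinatorial Theory, Series A} 90, 336--346.

\bibitem[Shafer(1976)]{shafer}
Shafer, G. (1976). \emph{A Mathematical Theory of Evidence}. Princeton University
Press.

\end{thebibliography}

\appendix
\section{Appendix}
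\subsection{Classical results used in the proofs}

\begin{enumerate}
\item \emph{Dilworth's theorem} \citep{dilworth}. A finite partially ordered set of
width $w$ can be partitioned into $w$ chains.

\item \emph{The theorems of Sperner and Erd\H{o}s} \citep[see][]{erdos,lubell}. A
family of subsets of an $n$-element set that has no chain of $j+1$ members has
size at most the sum of the $j$ largest binomial coefficients $\binom ni$. We use
the cases $j=1$ and $j=2$.

\item \emph{Hyperplane arrangements.} If $h\geq d\geq1$, then an arrangement of at
most $h$ hyperplanes in $\R^d$ has at most
$\sum_{i=0}^d\binom hi\leq(eh/d)^d$ open regions.

\item \emph{Gaussian maximal correlation} \citep{KR}. Let $\zeta$ and $\zeta'$ be
jointly Gaussian centered vectors, each with identity covariance matrix, and let
$\Sigma=\E[\zeta\,\zeta'^{\top}]$. If $a(\zeta)$ and $b(\zeta')$ are square
integrable, then
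\[
|\Cov(a(\zeta),b(\zeta'))|\leq\|\Sigma\|_{\mathrm{op}}
\sqrt{\Var\,a(\zeta)\;\Var\,b(\zeta')}.
\]

\item \emph{Vertex cover} \citep{karp}. Given a graph and an integer $j$, it is
NP-complete to decide whether some set of at most $j$ vertices meets every edge.
\end{enumerate}

\end{document}
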